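# Convergence of Finite-Memory Policy Mirror Descent Is Undecidable at Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized Policy Mirror Descent builds its policy from a geometrically weighted sum of all past Q-functions. StaQ keeps only the last $M$ of them. It converges on every finite Markov Decision Problem (MDP) once $M$ passes a threshold determined by the discount factor $\gamma$ and the decay factor $\beta$. We ask how far this threshold can be lowered by adapting it to the MDP. For every $M\ge2$, rational $\beta\in(0,1)$ and rational $\gamma$ close enough to 1, we prove that it is undecidable whether StaQ with memory $M$ and exact policy evaluation converges on a given finite MDP. This holds from the uniform initial policy, with fixed numbers of states and actions, and even if every other memory size is promised to converge. Consequently, for fixed $\beta$ and $\gamma\to1$, every computable sufficient threshold demands a $1/4-o(1)$ fraction of the known one on some MDP where all memory sizes work. The proof turns the deletion of old Q-functions into a clock, which makes the states of the MDP behave as sigmoid neurons.

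## 1 Introduction

Many reinforcement learning algorithms stabilize policy iteration by penalizing the Kullback-Leibler divergence between successive policies. With an entropy bonus, this gives Entropy-regularized Policy Mirror Descent (EPMD), whose policy depends on every Q-function computed so far. The paper *A Continual Learning Perspective to Entropy Regularized Deep Reinforcement Learning*, which we call the StaQ paper, studies the truncation

$$\pi_k\propto\exp\Big(\frac{1-\beta}{\tau(1-\beta^M)}\sum_{i=1}^{M}\beta^{i-1}Q_{k-i}\Big),\tag{1}$$

where $\tau$ is the entropy weight. Its Theorem 4.4 gives a memory size beyond which Eq. 1 converges on every finite MDP, and its authors report that this size is conservative in their experiments.

One would therefore like a criterion that inspects the MDP and returns the memory it really needs. This looks plausible. The optimal policy is easy to compute, and both $M=1$ (soft policy iteration) and $M=\infty$ (EPMD) always converge.

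We show that no such criterion exists for exact evaluation and $\gamma$ sufficiently close to 1. Our results cover the memory sizes from 2 up to a value which, for fixed $\beta$ and $\gamma\to1$, is asymptotically a quarter of the threshold of the StaQ paper. In this range: i) convergence is undecidable; ii) no algorithm distinguishes MDPs on which all memory sizes converge from those on which the largest size in the range fails; iii) no computable function bounds the convergence time; iv) the set of failing memory sizes can be prescribed arbitrarily. Our MDPs have rational data, and their rewards are large compared with $\tau$.

## 2 Related work

**Finite-memory policy mirror descent.** Linear convergence of EPMD is proved by Cen et al. (2022) and Zhan et al. (2023). The StaQ paper proves convergence of Eq. 1 when $\beta^M$ is at most of order $(1-\beta)(1-\gamma)^2$. Its later version (Davey et al., 2026) gives a condition of order $(1-\gamma)^3$ and studies the averaging of evaluation errors. Both conditions are sufficient ones, and neither depends on the rewards or transitions.

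**Complexity of learning dynamics.** Variants of policy iteration can cycle under function approximation (Bertsekas & Tsitsiklis, 1996) or nonuniform sampling (Chen, 2026). Predicting the path of policy iteration with Dantzig's rule is PSPACE-complete (Fearnley & Savani, 2015), and predicting value iteration is EXPTIME-complete (Balaji et al., 2019), but both algorithms always converge. Closest to our statement, Andrade et al. (2022) prove that continuous-time replicator dynamics in matrix games are Turing complete. Our result concerns a discrete-time, single-agent algorithm.

**Analog computation.** Kilian & Siegelmann (1996) proved that finite sigmoid networks are universal, and we borrow their idea of measuring time with exponentially small activations. Their theorem does not apply here, because our neurons are only approximately sigmoidal and see only moving averages. We also use three known devices: finite differences of an activation produce monomials (Leshno et al., 1993), logarithms turn positive polynomials into max-plus expressions (Viro, 2001), and an offset coordinate removes subtraction (see Balaji et al., 2019). Amplifying a small mistake through a self-loop goes back at least to Bertsekas & Tsitsiklis (1996).

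## 3 Preliminaries

We consider finite MDPs $(S,A,R,P,\gamma)$ with rational data. Let $\mathcal H$ denote Shannon entropy. The regularized values of a policy satisfy $Q^\pi=R+\gamma PV^\pi$ and $V^\pi(s)=\pi(s)\cdot Q^\pi(s)+\tau\mathcal H(\pi(s))$. The optimal Q-function is $Q^\star$, and $\pi^\star\propto\exp(Q^\star/\tau)$.

A two-counter machine has a finite control and two nonnegative counters, which it can increment, decrement and test for zero. There is a fixed machine whose halting problem from counters $(\nu,0)$, given $\nu$, is undecidable (Minsky, 1967). We may assume that machines take at least one step and empty their counters before halting.

### 3.1 Weight corrected finite-memory EPMD

We write $L$ for the memory with which the algorithm is run, and reserve $M$ for the memory that our construction targets. For a sequence $f$, extended by zero to negative times, let

$$\hat f(k)=\sum_{i=1}^Lw_if(k-i),\qquad w_i=\frac{(1-\beta)\beta^{i-1}}{1-\beta^L}.\tag{2}$$

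StaQ sets $\pi_k\propto\exp(\hat Q(k)/\tau)$ and $Q_k=Q^{\pi_k}$, so $\pi_0$ is uniform. It *converges* if $Q_k\to Q^\star$.

**Theorem 3.1** (StaQ paper, Thm. 4.4). *StaQ converges on every finite MDP if*

$$\beta^L<\frac{(1-\gamma)^2(1-\beta)}{\gamma^2(3+\beta)+1-\beta}.\tag{3}$$

Let $\overline M$ be the least $L$ satisfying Eq. 3. The *true threshold* $M^\star$ of an MDP is the least positive integer such that StaQ converges on it for all $L\ge M^\star$. Thus $M^\star\le\overline M$.

## 4 Limits of finite-memory guarantees

Fix rationals $\beta,\gamma\in(0,1)$ and $\tau>0$. All proofs are in App. A.

**Theorem 4.1** (Reduction from halting). *Let $M\ge2$ satisfy*

$$1-\gamma<\frac{(1-\beta)^2\beta^{2M+2}}{2000(2M+3)}.\tag{4}$$

*From a two-counter machine and an input $\nu$, one can compute an MDP with discount $\gamma$, with $8M+16$ actions and with a number of states independent of $\nu$, such that:*

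*i) StaQ converges for every memory $L\ne M$;*

*ii) if the machine halts, StaQ also converges for $L=M$;*

*iii) for $L=M$, we have $\|Q^\star-Q_k\|_\infty\ge\tau$ whenever $k\ge M+3$ and the machine runs for at least $k$ steps.*

In the corollaries, assume that Eq. 4 holds for $M=2$, and let $\underline M$ be the largest integer for which it holds.

**Corollary 4.1.1.** *For $2\le M\le\underline M$, convergence of StaQ with memory $M$ is semi-decidable but undecidable, even for fixed $|S|$ and $|A|$. No total computable function of the MDP bounds, on all convergent instances, the last iteration with error at least $\tau$.*

**Corollary 4.1.2.** *Any algorithm that returns an upper bound on $M^\star$ for every MDP returns a value greater than $\underline M$ on some MDP with $M^\star=1$.*

**Corollary 4.1.3.** *Every subset of $\{2,\dots,\underline M\}$ is, for some MDP, exactly the set of memory sizes for which StaQ does not converge.*

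For fixed $\beta$ and $\gamma\to1$,

$$\overline M\sim2\,\frac{\log(1-\gamma)}{\log\beta},\qquad\underline M\sim\frac12\,\frac{\log(1-\gamma)}{\log\beta}.$$

Theorem 3.1 overestimates $M^\star$ by a factor of at most $\overline M$. By Cor. 4.1.2, no computable analysis improves this worst-case ratio by more than a factor $4+o(1)$.

## 5 Computing with a stack of Q-functions

By rescaling rewards, we take $\tau=1$. Set

$$N=2M+3,\quad J=N+M,\quad\kappa=(1-\beta)\beta^{M+1},\quad\zeta=\frac\kappa{10},\quad m=\frac\kappa{1000N},\quad\mu=1-\frac{m\kappa}2.$$

Eq. 4 says that $\mu<\gamma$. By Thm. 3.1 we only need to consider $L\le\max\{M,\overline M\}$.

The construction has a large reward scale $D$. Asymptotic notation refers to $D\to\infty$ with the other parameters fixed, and is **uniform in the iteration $k$**. Statements involving $D$ hold for all sufficiently large $D$.

### 5.1 Options and bonuses

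An *option* is an expression $r+\sum_sm_sV(s)$ with rational coefficients, $m_s\ge0$, and *mass* $\sum_sm_s<\gamma$. It is realized by an action with reward $r$ that moves to $s$ with probability $m_s/\gamma$, and otherwise to an absorbing state with zero rewards. Every other state lists $2$, $4$ or $N+1$ options, and its $4(N+1)$ actions are split equally among them.

The absorbing state always has value $\log|A|/(1-\gamma)$. We subtract this number from all V-values, and $\gamma$ times it from all Q-values. The Q-value of an option then equals its expression. Viewing $\pi_k(s)$ as a softmax over options, we have

$$V_k(s)=\pi_k(s)\cdot Q_k(s)+\mathcal H(\pi_k(s))-\log(\text{number of options}).\tag{5}$$

To initialize the system we use *bonuses*: a bonus $\rho_k$ is added to the rewards only when $\pi_k$ is evaluated. An ordinary MDP can imitate them.

**Lemma 5.1** (Removing bonuses). *Take a system of options with rational bonuses that vanish for $k>J$, and let $\varepsilon>0$. One can compute an MDP without bonuses, with $2J+1$ extra states, such that the following holds for every $L$.*

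*On the original states, its policies are those of the system with bonuses $\tilde\rho_k$, where $\sup_k\|\tilde\rho_k-\rho_k\|_\infty\le\varepsilon$. Its values agree with those of that system up to a common shift depending on $k$. For $k\ge(J+1)L$, the policy is optimal on the extra states, and $\tilde\rho_k$ is exactly zero on every option with $\rho_0=0$.*

We apply this with $\varepsilon\le e^{-D}$ and work in the system with bonuses $\tilde\rho$.

### 5.2 A clock that runs only with memory $M$

Define $c:\mathbb Z\to\mathbb Q$ to be zero except for

$$c(-M-2)=-4,\quad c(-M-1)=3\beta,\quad c(-2)=-2\beta^M,\quad c(-1)=\beta^{M+1},\quad c(0)=-1.\tag{6}$$

Write $c^\pm=\max(\pm c,0)$. Each *clock state* $t\in\mathbb Z_N$ has four options, where the *guard* $\mathsf g$ is a state defined later.

| Option | Expression |
|---|---|
| rest | $m\sum_ic^+(i)V(t+i)$ |
| prime | $m\sum_ic^-(i)V(t+i)-m\zeta D$ |
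| fire | $\mu V(t)-(1-\mu)D$ |
| quit | $\frac12V(\mathsf g)+100mD$ |

When states fire in succession, each state sees the sequence $c$ as the advantage of prime over rest. With memory $M$, the entry $-4$ is deleted just in time for prime to collect the small gain $c(-1)$. That gain makes the harmful self-loop look best at the next iteration.

Let $\chi_t(k)=\sum_{j\ge M+3,\ j\equiv t}c(k-j)$, with congruences taken modulo $N$. Fix a rational $\Lambda\ge3/w_L$ for all $L$ under consideration. The bonuses on the clock are as follows.

- At time 0, they give the four options the Q-values $0$, $-m\zeta D$, $-(1-\mu)D$ and $-\Lambda D$. Since $\pi_0$ is uniform, they are found by solving a rational linear system.
- For $1\le k<M+3$, prime at $t$ receives $mD\chi_t(k)$.
- For $1\le k\le J$, quit receives $-\Lambda D$.

We say that *the clock runs at time $k$* if $\hat Q(\text{quit})\le-20mD$ at all clock states and all times $1,\dots,k$. A state *plays* an option if it selects it with probability $1-e^{-\Omega(D)}$.

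**Lemma 5.2** (Clock). *The clock runs at time $J+L$. Whenever it runs at a time $k\ge1$, the following hold.*

*a) If $L=M$, state $t$ plays fire when $k\equiv t$ and $k\ge M+3$, prime when $k+1\equiv t$ and $k+1\ge M+3$, and rest otherwise.*

*b) If $L\ne M$, fire and quit have probability $e^{-\Omega(D)}$.*

*A firing state has value $-D+O(1)$. All other clock states have values in $[-12mD,12mD]$.*

### 5.3 States that act as neurons

Evaluate the choices in Lemma 5.2a exactly, without bonuses. By symmetry, the resulting values have the form $v(t-k)$ for $k\ge M+3$. Define

$$\Sigma_t=r+\frac1{2N}\sum_{t'\in\mathbb Z_N\setminus\{t-M,\dots,t-1\}}V(t').$$

Choose the rational $r$ so that these periodic values give $|\hat\Sigma_t(k)|\le1/D$ for $k\equiv t$ and $L=M$. Let $D'$ be a rational within 1 of the corresponding $-\Sigma_t(k)$. App. A.3 shows that $D/(3N)\le D'\le D$. So at time $t$, the stack predicts about 0 for $\Sigma_t$, while its value is about $-D'$.

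A *neuron* is a state with *output* $\omega=-V/D'$. Its *input* $u$ is a rational affine function of neuron outputs, with coefficients independent of $D$. Its $N+1$ options are

$$B\qquad\text{and}\qquad B+u+\Sigma_t\quad(t\in\mathbb Z_N).$$

Here $B=(W/D')\sum_jV(j)$, summed over all neurons, with a constant $W$ large enough to make all coefficients of values nonnegative. The guard is one of the neurons. Let $\sigma(z)=1/(1+e^{-z})$.

**Lemma 5.3** (Neurons). *Let $L=M$ and let the clock run at time $k\ge N$. Then*

$$\omega(k)=\phi_k(\hat u(k))+\psi_k(\hat u(k))\,u(k),\tag{7}$$

*up to an error $O(e^{-D})$ that vanishes for $k\ge(J+2)M$. The functions $\phi_k,\psi_k$ are the same for all neurons. The functions $\phi_k-\sigma$ and $\psi_k$, and their derivatives of any fixed order, are $o(1)$ uniformly on $\mathbb R$.*

**Lemma 5.4** (Shutdown). *For any $L$ under consideration, if $V_k(\mathsf g)\ge-50mD$ at $L$ consecutive times $k>J$, then StaQ converges.*

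### 5.4 Running a counter machine

Our neurons have fixed precision, so we store the machine in ratios of very small numbers. For vectors, inequalities are coordinatewise and $|x|=\sum_ix_i$. For positive vectors, let $d_H(x,y)=\max_{i,l}\log\frac{x_iy_l}{x_ly_i}$ be Hilbert's projective distance.

**Lemma 5.5** (Encoding). *From a machine one can compute $n,d\ge2$ and $F:\mathbb R^n\to\mathbb R^n$ whose components are nonzero homogeneous polynomials of degree $d$, have nonnegative integer coefficients, and are divisible by $x_1\cdots x_n$. Given $\nu,C,T$, one can further compute a positive rational vector $x^\circ$ with the following property.*

*Suppose that $d_H(x^0,x^\circ)\le C$ and $d_H(x^{j+1},F(x^j))\le C$ along a sequence of positive vectors. Then $\min_ix_i^j\le e^{-T}|x^j|$ up to and including the halting step. Moreover, $x_1^j\le e^{-T}|x^j|$ before the halting step, and $x_1^j\ge|x^j|/n$ at the halting step.*

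We use two banks $x,y\in\mathbb R^n$ of *registers*. Each register is a linear combination of outputs, plus a positive *load* at time $J$ only. Loads enter the inputs through bonuses. The *latch* is a neuron with output $\ell$. The inputs of the latch and of the guard are respectively

$$K_1\Big(\ell-\frac12+\frac{|x|-|y|}{10\lambda}\Big)\qquad\text{and}\qquad K_2\Big(\frac32-\frac{x_1+y_1}{\lambda'}\Big).$$

Here $\sigma(-K_1/10)\le(1-\beta)/20$, $\sigma(-0.4K_2)\le m$ and $\lambda'=\lambda/(n\,11^{M+2})$, with $\lambda$ chosen below.

For the rest of this section, $L=M$. Put $\vartheta=11^{-d^2-1}$ and $\epsilon=\vartheta^M/4$. Let $X_k,Y_k$ be the averages $\hat x(k),\hat y(k)$ with the terms before time $J$ omitted. Call time $k$ *$C$-balanced* if $X_k,Y_k\in(0,1]^n$, $F(Y_k)\le CX_k$ and $F(X_k)\le CY_k$.

**Lemma 5.6** (Registers). *The registers can be built from finitely many neurons so that they equal their loads plus $o(1)$ at time $J$, and the following holds for every fixed $C$. If the clock runs at time $k>J$ and times $J+1,\dots,k$ are $C$-balanced, then*

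$$x_i(k)=g_k(1+\eta_{k,i})X_{k,i}+\varphi_{k,i}F_i(Y_k),\qquad|\eta_{k,i}|\le\tfrac14X_{k,i},\quad\tfrac12\le\varphi_{k,i}\le2,\tag{8}$$

*where $g_k$ does not depend on $i$. The gain $g_k(1+\eta_{k,i})$ lies in $[\epsilon,8/w_1]$. It is at least $2/w_1$ if $\hat\ell(k)\le0.7$, and at most $4\epsilon$ if $\hat\ell(k)\ge0.8$. The same holds with the banks exchanged and $\ell$ replaced by $1-\ell$.*

The banks take turns. One grows with almost no change of direction, while the other is overwritten with the image of the first under $F$. Call $t>J$ a *checkpoint for $y$* if

$$\lambda\le|Y_t|\le11\lambda,\qquad\tfrac12w_111^{-d}F(Y_t)\le X_t\le5F(Y_t).\tag{9}$$

Checkpoints for $x$ are defined symmetrically.

**Lemma 5.7** (One machine step). *There are $\lambda>0$ and $C$, independent of $\nu,T,D$, such that the following holds for large $T$. Let $t$ be a checkpoint for $y$ with $\min_iY_{t,i}\le e^{-T}|Y_t|$, and let times $J+1,\dots,t-1$ be $C$-balanced. Let $t'$ be the first later time with $|X_{t'}|\ge\lambda$. Then:*

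*a) times in $[t,t')$ are $C$-balanced, and $d_H(X_k,F(Y_t))\le C$ and $Y_k\le CY_t+4F(X_k)$ for $t\le k\le t'$;*

*b) for some $t_2$, we have $|X_k|\le Ce^{-T}$ on $[t,t_2]$ and $2X_k\le X_{k+1}\le11X_k$ on $[t_2,t')$;*

*c) $t'$ is finite and is a checkpoint for $x$.*

*These conclusions hold for as long as the clock runs: a bound on $X_k$ or $Y_k$ needs it to run at time $k-1$. The symmetric statement also holds.*

Until the machine halts, $x_1$ and $y_1$ stay tiny, so the guard has a very negative value and quit is avoided. Halting makes one of them grow, which triggers Lemma 5.4.

## 6 Discussion and future work

Above the threshold of the StaQ paper, finite-memory EPMD always converges. At long horizons and about a quarter of that threshold, its convergence is undecidable. Remembering one more Q-function can also destroy convergence.

The result has three restrictions. First, Eq. 4 needs a very long horizon. For $M=2$ and $\beta=3/4$, it asks for $1-\gamma$ below about $8\cdot10^{-7}$, so it says nothing about experiments with $\gamma=0.99$. Second, the rewards are large relative to $\tau$ and grow with the input. Third, like Thm. 3.1, it assumes exact evaluation, and the encoding needs unbounded precision. We leave open whether the factor 4 can be removed, and how hard prediction is under bounded evaluation errors.

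## References

- G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
- N. Balaji, S. Kiefer, P. Novotný, G. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP, 2019.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. 1996.
- S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
- Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
- A. Davey, A. Shilova, B. Driss, R. Akrour. StaQ: a finite memory approach to discrete action policy mirror descent. *Reinforcement Learning Journal*, 2026.
- J. Fearnley, R. Savani. The complexity of the simplex method. STOC, 2015.
- J. Kilian, H. Siegelmann. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 1996.
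- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- M. Minsky. *Computation: Finite and Infinite Machines*. 1967.
- O. Viro. Dequantization of real algebraic geometry on logarithmic paper. European Congress of Mathematics, 2001.
- W. Zhan, S. Cen, B. Huang, Y. Chen, J. Lee, Y. Chi. Policy mirror descent for regularized reinforcement learning. *SIAM Journal on Optimization*, 2023.

## A Proofs

### A.1 Properties of regularized values

**Lemma A.1.** *Let $\tau=1$.*

*a) $\|Q^\star-Q_k\|_\infty\le\max_sD_{\rm KL}(\pi_k(s);\operatorname{softmax}Q_k(s))/(1-\gamma)$.*

*b) If $\|Q^\star-Q_k\|_\infty\le1-\gamma$ at $L$ consecutive times, StaQ converges.*

*Proof.* We use the identity $\log\sum_ae^{f_a}-p\cdot f-\mathcal H(p)=D_{\rm KL}(p;\operatorname{softmax}f)$. With $f=Q_k(s)$, it bounds the residual of $Q_k$ under the regularized Bellman optimality operator. That operator is a $\gamma$-contraction, which gives a).

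With $f=Q^\star(s)$, it gives $V^\star-V_k=D_{\rm KL}(\pi_k;\pi^\star)+\pi_k\cdot(Q^\star-Q_k)$. The Hessian of log-sum-exp is a covariance, so this divergence is at most $\frac12\|\hat Q(k)-Q^\star\|_\infty^2$. Hence

$$\|Q^\star-Q_k\|_\infty\le\frac{\|\hat Q(k)-Q^\star\|_\infty^2}{2(1-\gamma)}.$$

Under the hypothesis of b), each later error is at most half the largest of the preceding $L$ errors. ∎

### A.2 Proof of Lemma 5.1

Fix rationals $1=\theta_0>\theta_1>\dots>\theta_J>\beta$ and a large integer $E$. Add the following states.

- $z_0$ has options $0,-E,-E,-2E$.
- For $1\le j\le J$, $z_j$ has options $\frac12V(z_{j-1})$ and $-2^{-j}\theta_jE$.
- $z_1'$ has options $0,-E,-\theta_1E/2,-\theta_1E/2$.
- For $2\le j\le J$, $z'_j$ has options $\frac12V(z'_{j-1})$ and $-2^{-j}\theta_jE$.

Let $f_j(k)=-2^jV_k(z_j)/E$, and define $f_j'$ likewise. At time 0, $f_0=1$ and $f_j=f_j'\in[\theta_j,1]$. For $k\ge1$, we claim that, up to $O(1/E)$,

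$$f_j(k)=\theta_j\mathbf 1[k\le j],\qquad f_j'(k)=\theta_j\mathbf 1[k\le j-1].$$

This is clear for $z_0$ and $z_1'$. State $z_j$ prefers its constant option exactly when $\hat f_{j-1}>\theta_j\hat1$, where $\hat1\in[1-\beta,1]$ is the total weight of nonnegative times. By induction, up to $O(1/E)$, we have $\hat f_{j-1}\ge\theta_{j-1}\hat1$ for $k\le j$, and $\hat f_{j-1}\le\hat1-w_1\le\beta\hat1$ for $k>j$. The logit gaps are $\Omega(E)$ in both cases, which proves the claim for $f_j$. The proof for $f_j'$ is the same.

Thus $I_0=f_0$ and $I_j=(f_j-f_j')/\theta_j$ satisfy $I_j(k)=\mathbf 1[k=j]+O(1/E)$, uniformly in $k$ and $L$.

A state whose Q-values have been optimal for $L$ iterations has the optimal policy. Induction along the two chains shows that all added states are optimal for $k\ge(J+1)L$. By Eq. 5,

$$e^{V^\star(z_0)}=\Big(\frac{1+e^{-E}}2\Big)^2,\qquad e^{V^\star(z_1)}=\frac{1+e^{-E}+2e^{-\theta_1E/2}}4=e^{V^\star(z_1')}.$$

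Therefore $V^\star(z_j)=V^\star(z_j')$ for all $j\ge1$, and from that time on $I_j$ is exactly zero for $j\ge1$.

To each original option, add $\sum_j\rho_jI_j+(1-\text{mass})Z$, where $Z$ is $W'/E$ times the sum of the values of the added states. A large constant $W'$ makes all coefficients nonnegative. For large $E$, the masses stay below $\gamma$. The second term shifts every original V-value and Q-value by $Z$, leaving the policies unchanged. The first term is $\tilde\rho_k$. ∎

### A.3 Bounds on the values

The policy defining $v$ has nonpositive rewards and entropy terms. Its firing state has value $v(0)=-D+O(1)$. Rest and prime have masses at most $4m$ and $7m$, so $v(t)\in[-12mD,0]$ for $t\ne0$.

With these values, $\Sigma_t-r\in[-6mD,0]$ at times congruent to $t-M,\dots,t-1$, and $\Sigma_t-r\le-D/(2N)+O(1)$ at other times. Hence $-1\le r\le7mD$ and $D/(3N)\le D'\le D$.

Any value function is bounded in absolute value by the maximum over options of $(|\text{reward}|+\log|A|)/(1-\text{mass})$. So all values are $O(D)$, and they lie in $[-2D,2D]$ for $k>J$. Outputs, inputs and $B$ are therefore $O(1)$. Neuron options have mass at most $\frac12+o(1)$, so neuron values lie in $[-2D,2D]$ whenever clock values do. Finally, removing probabilities of size $e^{-\Omega(D)}$ from a policy changes its values by $o(1)$.

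### A.4 Proof of Lemma 5.2

We argue by induction on $k$. Let $\Delta^p$ and $\Delta^f$ be the Q-values of prime and fire minus that of rest, divided by $mD$. Let $U=(V-Q(\text{rest}))/(mD)$. Put $\chi'_t(k)=\chi_t(k)$ if $L=M$, and $\chi'_t(k)=\chi_t(k)\mathbf 1[k<M+3]$ otherwise.

Suppose the policy at time $k\ge1$ is as claimed. A firing state has value $-D+O(1)$. The Q-values of rest and prime have magnitude at most $(7+4+\zeta)mD+O(1)$, where the 4 accounts for the bonus. This proves the value bounds. Non-firing states contribute at most $11\cdot12m<\zeta/4$ to $\Delta^p$. Therefore

$$|\Delta^p-\chi_t'(k)+\zeta|\le\frac\zeta2,\qquad\Delta^f=\mu U-\frac\kappa2\Big(1+\frac{Q(\text{rest})}D\Big)+o(1).\tag{10}$$

Here $U=o(1)$ under rest, $U=\Delta^p+o(1)$ under prime, and $U\le-1/(2m)$ under fire. By the choice of bonuses, $\Delta^p$ and $\Delta^f$ at time 0 obey the bounds of a rest step. While the clock runs, the logit of quit is $\Omega(D)$ below that of rest.

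*Case $L=M$.* Direct calculation gives:

| $i$ | $-M-1$ | $-M,\dots,-2$ | $-1$ | $0$ | $1,\dots,M$ |
|---|---|---|---|---|---|
| $\hat c(i)/w_1$ | $-4$ | $-\beta^{i+M+1}$ | $\beta^M$ | $-\beta^{M+1}$ | negative |

Here $\hat c$ is the convolution of $c$ with $w$ on all of $\mathbb Z$. It vanishes elsewhere, so its translates by multiples of $N$ have disjoint supports. Thus $\hat\Delta^p\ge\kappa-3\zeta/2>0$ at the claimed priming times, and $\hat\Delta^p\le-(1-\beta)\zeta/2$ at all others.

For $\hat\Delta^f$, there are three possibilities.

- The window contains only rest steps. Then $\hat\Delta^f\le-(1-\beta)\kappa/3$.
- It contains a firing step. Then $\hat\Delta^f\le1-\mu w_M/(2m)<-1$, since $w_M\ge\kappa$.
- It contains a priming step but no firing step. This happens exactly at the claimed firing times, and then $\hat\Delta^f\ge\mu(\kappa-3\zeta/2)-0.51\kappa>\kappa/4$.

In every case the claimed option wins by $\Omega(D)$.

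*Case $L\ne M$.* We maintain $\Delta^f\le-\kappa/3$. This bound at earlier times excludes fire at time $k$, so it suffices to show $U\le o(1)$.

If $\chi'_t(k)\le0$, then $\Delta^p<0$, and $U\le o(1)$ for any mixture of rest and prime. If $\chi'_t(k)>0$, then $\hat\chi'_t(k)$ equals $\hat c(-M-1)=-4w_1$ or $\hat c(-1)$. The latter is $-2w_1\beta^M$ for $L<M$, and $-3w_1\beta^M$ for $L>M$. So rest is played, and $U=o(1)$.

Finally, for $k\le J+L$, the window contains a time in $[0,J]$. By the induction hypothesis and App. A.3, $\hat Q(\text{quit})\le2D-w_L\Lambda D\le-D$, so the clock runs. ∎

### A.5 Proof of Lemma 5.3

Neuron options have $\rho_0=0$. By Lemma 5.1, their bonus errors have left the window by time $(J+2)M$. Before then they affect outputs by $O(e^{-D})$, and we omit them.

Let $e_k=\log\sum_t\exp\hat\Sigma_t(k)$ and $q=\operatorname{softmax}\hat\Sigma(k)$. A neuron selects one of its last $N$ options with probability $p=\sigma(\hat u+e_k)$, and their conditional law is $q$. Put $D_k=-q\cdot\Sigma(k)-\mathcal H(q)$. Then Eq. 5 reads

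$$V=B+p(u-D_k)+\mathcal H(p,1-p)-\log(N+1).\tag{11}$$

Dividing by $-D'$ gives Eq. 7, since $B,e_k,D_k$ are common to all neurons.

By Lemma 5.2, clock values are within $o(1)$ of $v(t-k)$ from time $M+3$ on. For $k\ge N$, this gives $\hat\Sigma_t(k)=o(1)$ if $t\equiv k$. If $t\not\equiv k$, the window contains a time not congruent to any of $t-M,\dots,t-1$, so

$$\hat\Sigma_t(k)\le7mD-\frac{w_MD}{2N}+O(1)=-\Omega(D).$$

Thus $e_k=o(1)$ and $D_k=D'+O(1)$. The estimates follow because $\sigma$ and $\mathcal H(\sigma,1-\sigma)$ have bounded derivatives of every order. ∎

We record two further facts. The estimate $e_k=o(1)$ only needs the clock to run at time $k-1$. Also, for $k<N$, Eq. 7 still holds, with $\phi_k'=O(1)$ and $\psi_k,\psi_k'=O(1/D)$.

### A.6 Proof of Lemma 5.4

Call $k>J$ *quiet* if $V_k(\mathsf g)\ge-50mD$. At a quiet time, $Q(\text{quit})\ge74mD$, while rest and prime have Q-values at most $15mD$. Fire cannot have the largest Q-value, since $V\le Q(\text{fire})$ would imply $Q(\text{fire})\le-D+o(1)$. Hence $V\le Q(\text{quit})$, and $Q(\text{fire})\le Q(\text{quit})-(1-\mu)D+o(1)$. So quit is best by $\Omega(D)$.

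After $L$ quiet times, every clock state plays quit, and all have the same value $\bar v$ up to $o(1)$. Since $V(\mathsf g)\ge\min(0,\min_t\Sigma_t)-O(1)$,

$$\bar v\ge\tfrac14\min(0,\bar v)+100mD-O(1).$$

It follows that $\bar v\ge99mD$ and $V(\mathsf g)\ge-O(1)$. So this time is quiet, and by induction all later times are.

From then on, the $\Sigma_t$ are equal up to $o(1)$ and are positive of order $D$. After $L$ more iterations, at every neuron, both $\pi_k$ and $\operatorname{softmax}Q_k$ are uniform up to $o(1)$ on the last $N$ options, and give probability $e^{-\Omega(D)}$ to the first. At clock states, both give probability $1-e^{-\Omega(D)}$ to quit. All logits are $O(D)$, so the divergence between the two distributions is $o(1)$. On the states added by Lemma 5.1, it is eventually zero. Both parts of Lemma A.1 now apply. ∎

### A.7 Proof of Lemma 5.5

Name the coordinates $\log(x_i/x_n)$, $i<n$, as follows: a flag $f$ (for $i=1$), a unit $U$, one coordinate $q_s$ per control state, and two counters $a_1,a_2$. A configuration is encoded by $q_s\approx U\mathbf 1[s\text{ is current}]$ and $a_i\approx n_iU$, where $n_i$ is the value of counter $i$.

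Let $[z]=\min(U,\max(0,3z-U))$. If all errors are at most $U/3$, then $[q_s]$ and $[a_i]$ are exact Boolean values in $\{0,U\}$. Using $\min$, $\max$ and $z\mapsto U-z$, we obtain indicators $q_s^+$, $\mathrm{inc}_i$ and $\mathrm{dec}_i$ in $\{0,U\}$ for the next state and the counter moves. Consider the update

$$U\mapsto2U,\quad q_s\mapsto2q_s^+,\quad a_i\mapsto2(a_i+\mathrm{inc}_i-\mathrm{dec}_i),\quad f\mapsto2(3q^+_{\rm halt}-U).$$

It is built from $0,+,-,\max$. Replace these by $1,\times,\div,+$, acting on the ratios $x_i/x_n$. Since $0\le\log(e^a+e^b)-\max(a,b)\le\log2$, the logarithms of the resulting functions differ from the update by at most a computable constant. Put these functions over a common denominator as $F_i/F_n$, and multiply every $F_i$ by $x_1\cdots x_n$. This gives $F$ of the required form.

Choose $x^\circ$ to encode the initial configuration, with unit $U^\circ$ and flag $-U^\circ$, up to error 1. Any sequence in the statement then starts within some $C'$ of this code and follows the update with errors at most $C'$. The constant $C'$ is computable and independent of $U^\circ$.

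As long as the simulation is correct, $U_j\ge2^j(U^\circ-2C')$. The counter errors $e_j=|a_i-n_iU|$ satisfy $e_0\le(\nu+1)C'$ and $e_{j+1}\le2e_j+(\nu+j+2)C'$. Hence $e_j\le2^j(2\nu+4)C'$. The errors in $q_s$ are at most $2C'$. Taking $U^\circ\ge(6\nu+20)C'+T$ keeps all errors below $U_j/3$, which closes the induction.

We always have $U_j\ge T$, so $x_n^j\le e^{-T}|x^j|$. Before halting, $f\le-U_j+2C'\le-T$. At halting, $f\ge2U_j-3C'$ and the counters are empty, so $x_1^j$ is the largest entry. ∎

### A.8 Proof of Lemma 5.6

Let $\Xi$ be the largest of the ratios $|x_i(k)|/X_{k,i}$ and $|y_i(k)|/Y_{k,i}$. We first ignore errors of size $O(e^{-D})$.

*Monomials.* Fix a rational $b$ with $\sigma^{(d)}(b)\ne0$ and a small rational $\delta>0$. For a monomial $y_{i_1}\cdots y_{i_d}$, create neurons with inputs $b+\delta\sum_{l\in I}y_{i_l}$, one for each $I\subseteq\{1,\dots,d\}$. The alternating sum $\sum_I(-1)^{d-|I|}\omega_I$ is a mixed finite difference of $\Psi(v,u)=\phi_k(v)+\psi_k(v)u$. It therefore equals an average of

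$$\delta^d\prod_l\big(Y_{k,i_l}\partial_v+y_{i_l}(k)\partial_u\big)\Psi$$

over points with $|v-b|\le d\delta$ and $u=O(1)$. Since $\Psi$ is affine in $u$, this is

$$\delta^d\big(\sigma^{(d)}(b)+O(\delta)+o(1)(1+\Xi)\big)\prod_lY_{k,i_l}.$$

Take $\delta$ small, normalize by a rational, and sum over monomials. We obtain $F_i(Y_k)$ with relative error at most $\frac14+o(1)\Xi$.

*Gain.* Finite rational combinations $g(z)=\sum_j\alpha_j\sigma'(a_jz+b_j)$ are dense in $C[-1,2]$, as one sees by mollifying with $\sigma'$ and taking Riemann sums. Choose one with values in $[2\epsilon,5/w_1]$ on this interval, at least $4/w_1$ for $z\le0.7$, and at most $3\epsilon$ for $z\ge0.8$. For $k>J$, Lemma 5.3 gives $\hat\ell(k)\in[-o(1),1+o(1)]$.

For each $j$, create two neurons with inputs $a_j\ell+b_j+\delta x_i$ and $a_j\ell+b_j$. Sum their output differences with weights $\alpha_j/\delta$. By Taylor's formula, the result is

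$$\Gamma_kX_{k,i}+\Gamma_k'x_i(k)+\big(O(\delta)+o(1)\Xi\big)X_{k,i}^2,$$

where $\Gamma_k=g(\hat\ell(k))+o(1)$ and $\Gamma_k'=o(1)$. Neither depends on $i$, because $\Psi$ is common to all neurons.

Define $x_i$ as the sum of the monomial and gain parts, and $y_i$ symmetrically. Balancedness gives $\Xi\le O(1)+o(1)\Xi$, so $\Xi=O(1)$. Solving for $x_i(k)$ gives Eq. 8 with $g_k=\Gamma_k/(1-\Gamma_k')$. For small $\delta$ we even have $|\eta_{k,i}|\le X_{k,i}/8$. The bounds on the gain follow from those on $g$.

*Initial errors.* Apart from its load, each register is a combination of differences between neurons whose inputs differ by a multiple of a register. By the Lipschitz bounds in App. A.5 and induction, registers are $O(e^{-D})$ before time $J$, and equal their loads plus $o(1)$ at time $J$.

The errors we ignored are therefore $O(e^{-D})$, and occur only for $k<(J+2)M$. On this fixed range, $X_{k+1}\ge w_1\epsilon X_k$ and its analogue for $Y$ bound all entries below independently of $D$. So these errors fit in the remaining allowance for $\eta_{k,i}$. ∎

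### A.9 Proof of Lemma 5.7

Here $C$ denotes constants independent of $\nu,T,D$ and of the phase, and $\asymp$ means equality up to such factors. The bounds in Eq. 8 do not depend on the balancedness constant. We may therefore verify balancedness as we proceed.

Eq. 8 and the inequalities $w_1x(k)\le X_{k+1}\le X_k+w_1x(k)$ give

$$w_1\big(\epsilon X_k+\tfrac12F(Y_k)\big)\le X_{k+1}\le9X_k+2F(Y_k).\tag{12}$$

They also give $X_{k+1}\ge2X_k$ if $\hat\ell(k)\le0.7$. Symmetric statements hold for $Y$.

Choose $C_F$ such that, on $[0,1]^n$, $F$ is $C_F$-Lipschitz in the $\ell_1$ norm and $|F(x)|\le C_F|x|\min_ix_i$. The second bound uses divisibility by $x_1\cdots x_n$. Let $G=\log(|Y_t|/\min_iY_{t,i})\ge T$.

*Step 1: the latch switches.* Fix $J_0\ge M$ with $\beta^{J_0-3}\le1/20$, and let $t_1=t+J_0$. We claim that $Y_k\asymp Y_t$ and $X_k\asymp F(Y_t)$ on $[t,t_1]$.

This holds at time $t$. If it holds at time $k$, then $F(Y_k)\asymp F(Y_t)$ and $|F(X_k)|\le C|F(Y_t)|\le C\min_iY_{t,i}$. So Eq. 12 extends the claim by one step. There are only $J_0$ steps, and the constants do not depend on $\lambda$. For small $\lambda$, we get $|Y_k|\le C\lambda\le1$ and $|X_k|\le C\lambda^2e^{-G}<\lambda$, and these times are balanced.

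Suppose that $|X_k|<\lambda$, and that either $\hat\ell(k)\le0.3$ or $|Y_k|\ge8\lambda$. Then $\ell(k)\le\sigma(-K_1/10)+o(1)$, and so

$$\hat\ell(k+1)-0.1\le\beta\big(\hat\ell(k)-0.1\big).$$

In particular, $\hat\ell\le0.3$ persists once reached. Until then $Y$ at least doubles at each step. One of the two conditions thus holds from time $t+3$ on, and $\hat\ell\le0.2$ on $[t_1,t')$.

*Step 2: one bank grows and the other follows.* On $[t_1,t')$, $X$ at least doubles, and $y(k)\le\vartheta^MY_k+2F(X_k)$. On the window preceding $t_1$, we have $y(k)\le CY_t$. Induction gives $y(k)\le C\vartheta^{k-t_1}Y_t+4F(X_k)$. Averaging, with a larger $C$,

$$Y_k\le C\vartheta^{k-t_1}Y_t+4F(X_k).\tag{13}$$

For small $\lambda$, this keeps $|Y_k|\le1$ before $t'$. Now use monotonicity, homogeneity, the two properties of $C_F$, and $X_k\ge X_{t_1}\asymp F(Y_t)$. We get

$$F(Y_k)\le\big(C\vartheta^{k-t_1}+4C_F^2|X_k|\big)X_k.\tag{14}$$

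Fix $\lambda$ to satisfy the above requirements and $4C_F^2\lambda\le\frac12$. Constants may depend on $\lambda$ from now on.

By Eqs. 12 and 14, $X_{k+1}\le CX_k$ throughout, and $X_{k+1}\le11X_k$ from some time $t_2\le t_1+C$ on. Also $|X_k|\le Ce^{-G}$ up to $t_2$, so $t_2<t'$ for large $T$. This proves b), and $t'$ is finite with $|X_{t'}|\le11\lambda$.

Moreover, $Y_k\ge\frac12w_1F(X_{k-1})\ge F(X_k)/C$, which completes the check of balancedness. At time $t'$, the same inequality gives $Y_{t'}\ge\frac12w_111^{-d}F(X_{t'})$.

*Step 3: the direction is preserved.* By Eqs. 8 and 14, on $[t_1,t')$,

$$x_i(k)=g_kX_{k,i}e^{\eta'_{k,i}},\qquad|\eta'_{k,i}|\le C\big(\vartheta^{k-t_1}+|X_k|\big).$$

These bounds have a bounded sum over $k$, because $|X_k|$ at least doubles and stays below $\lambda$. The maximum of $x_i/x_l$ over the current window grows by a factor of at most $\exp(2\max_i|\eta'_{k,i}|)$ per step. On the window preceding $t_1$, Step 1 and Eq. 8 give $x(k)\asymp F(Y_t)$. Hence $d_H(X_k,F(Y_t))\le C$, which completes a).

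*Step 4: the old content is erased.* By Step 2, $t'-t_1\ge G/\log11-C$, so $\vartheta^{t'-t_1}\le Ce^{-(d^2+1)G}$. The entries of $F(Y_t)$ are within a factor $Ce^{dG}$ of one another. By Step 3, $\min_iX_{t',i}\ge e^{-dG}/C$, and therefore $\min_iF_i(X_{t'})\ge e^{-d^2G}/C$. For large $T$, Eq. 13 now gives $Y_{t'}\le5F(X_{t'})$. This proves c). ∎

### A.10 Proof of Theorem 4.1

Choose, in this order: $F$; the registers; $\lambda$ and $C\ge1$ from Lemma 5.7; a large $T$; $x^\circ$ from Lemma 5.5; $D$; and finally $E$ in Lemma 5.1. Each choice must satisfy finitely many inequalities whose constants are computable from the proofs above. The construction is thus effective, and its number of states does not depend on $\nu$.

Scale $x^\circ$ so that $|x^\circ|=2\lambda$. Load $y$ with $x^\circ/w_1$ and $x$ with $F(x^\circ)/w_1$.

*Proof of i).* For $L\ge\overline M$, use Thm. 3.1. For the other $L\ne M$, Lemma 5.2b gives $\Sigma_t\ge-6mD-1$ at times $J+1,\dots,J+L$. Thus $V(\mathsf g)\ge-7mD$ at these times, and Lemma 5.4 applies.

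*Proof of iii).* Let $L=M$. Call the guard *on* when its averaged input is at least $0.4K_2-o(1)$. While the clock runs, Lemma 5.3 gives $V(\mathsf g)\le o(D)$ at all times after $J$, and $V(\mathsf g)\le-0.9D'$ when the guard is on. If a window after time $J$ contains a time at which the guard is on, then

$$\hat Q(\text{quit})\le100mD-0.15\,w_MD/N+o(D)\le-20mD,\tag{15}$$

so the clock keeps running.

Time $J+1$ is a checkpoint for $y$. Apply Lemma 5.7 repeatedly, alternating the banks. The vectors at successive checkpoints satisfy the hypothesis of Lemma 5.5, which in turn supplies the condition on the smallest entry for the next phase. Lemma 5.5 also applies when the last vector is replaced by the growing bank at any time in its phase.

Consider a phase in which $x$ grows. By Lemmas 5.7a and 5.5,

$$Y_{k,1}\le CY_{t,1}+4|F(X_k)|\le C'e^{-T}\le\lambda'/10$$

for large $T$. Unless this phase produces the halting configuration, we also have $X_{k,1}\le e^{-T}\le\lambda'$, and the guard is on. Induction on time, using Eq. 15, shows that the clock runs until the halting phase begins, or forever if there is none. Each phase lasts at least one iteration.

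If the clock runs at time $k\ge M+3$, some state $t$ fires. Then

$$Q^\star(t,\text{fire})-Q_k(t,\text{fire})\ge\mu\big(V^\star(t)-V_k(t)\big)\ge\mu\big(Q_k(t,\text{rest})-\log4-V_k(t)\big)\ge D/2.$$

The last bound is unaffected by the shift in Lemma 5.1. This proves iii).

*Proof of ii).* Suppose, by symmetry, that $x$ grows in the halting phase. Then $X_{k,1}\ge|X_k|/n$ during that phase. By Lemma 5.7b, there is a first time $k_1$ in the phase with $X_{k_1,1}>\lambda'$, and $k_1>t_2$ for large $T$. The guard is on before $k_1$, so by Eq. 15 the clock runs at time $k_1+M-1$.

For $k_1\le k\le k_1+M$, we have $|X_k|\le11^{M+1}n\lambda'<\lambda$, so the phase has not ended. Hence $X_{k,1}\ge2\lambda'$ for $k_1<k\le k_1+M$. At these $M$ times, the probability $p$ in Eq. 11 for the guard is at most $\sigma(-K_2/2+o(1))\le m$. By App. A.3, $V_k(\mathsf g)\ge-2mD-O(1)$. Lemma 5.4 gives convergence. ∎

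### A.11 Proofs of the corollaries

*Corollary 4.1.1.* Apply Thm. 4.1 to Minsky's fixed machine. StaQ with memory $M$ converges exactly when the machine halts. For semi-decidability, note that $Q_k$ and $Q^\star$ are computable to any precision. By Lemma A.1, convergence is equivalent to the existence of $M$ consecutive errors strictly below $\tau(1-\gamma)$. Finally, by part iii), a total computable bound on the last iteration with error at least $\tau$ would bound the running time on every halting input.

*Corollary 4.1.2.* Use Thm. 4.1 with $M=\underline M$. Then $M^\star=1$ if the machine halts, and $M^\star=\underline M+1$ otherwise. A valid upper bound that is at most $\underline M$ whenever $M^\star=1$ would decide halting.

*Corollary 4.1.3.* For each $M$ in the subset, apply Thm. 4.1 to a machine that never halts. Take the disjoint union of these MDPs and one absorbing state, repeating actions equally to obtain a common action set. Repetition only shifts values by constants, and StaQ runs independently on each component. ∎
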